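\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\Id}{\mathbb I}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{A Packing Proof of the Singleton-like Bound for Pure
$(r,\delta)$-Quantum Locally Recoverable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Singleton-like bound of Stylianou and Boche for
pure disjoint $(r,\delta)$-quantum locally recoverable codes (qLRCs). One
identity for the Kraus operators of a local recovery channel shows that the
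Pauli errors on a suitable set of qudits move the code to mutually orthogonal
subspaces. Counting dimensions gives the bound. The proof needs no stabilizer
structure, weight enumerators, entropy, or criterion for correctability. A
second choice of the set gives the explicit linear-programming bound of the
same authors, and the extension by Ma and Shi to pure codes with overlapping
recovery sets.
\end{abstract}

\section{Introduction}

An $(r,\delta)$-quantum locally recoverable code (qLRC) places every qudit in
a recovery set of at most $N=r+\delta-1$ qudits, within which any $\delta-1$
erasures can be repaired. Singleton-like bounds measure how much this
requirement lowers the dimension $K$ of a code of length $n$ and distance $d$.

Golowich and Guruswami~\cite{GG} defined qLRCs for $\delta=2$ and proved the
first such bounds. Galindo \emph{et al.}~\cite{GHMM} treated general $\delta$
and obtained a bound for pure stabilizer codes built from dual-containing
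classical codes. Impure codes can violate that bound~\cite{impure}; bounds
that allow impurity appear in~\cite{GG,GKT,MS}. For pure codes with disjoint
recovery sets and no stabilizer structure, Stylianou and
Boche~\cite[Thm.~4]{SB} proved
\begin{equation}
K\le q^{\,n-2(d-1)-2\left\lfloor\frac{n-d+1}{N}\right\rfloor(\delta-1)},
\label{eq:main}
\end{equation}
where $q$ is the dimension of a qudit. They also sharpened the exponent by
linear programming (LP)~\cite[Thm.~6]{SB}. Ma and Shi~\cite[Thm.~19]{MS} then
extended both results to pure codes with overlapping recovery sets.

Both proofs construct a large correctable erasure set and then convert
correctability into a dimension bound. The proof in~\cite{SB} uses local
Knill--Laflamme (KL) conditions, two families of blockwise weight enumerators,
the transform between them, and Rains' enumerator criterion for
correctability~\cite{Rains}. The proof in~\cite{MS} is the closest to ours. It
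transfers local recovery to a local support code by purification and Schmidt
decomposition, and selects erasures in two stages. Repeated use of a decoupling
lemma shows that the selected set has a maximally mixed marginal, and an
entropy argument with a reference system finishes the proof.

We prove these bounds by counting orthogonal subspaces, with no need to show
first that the large set is correctable. Lemma~\ref{lem:local} reads one
operator identity directly from the definition of local recovery.
Lemma~\ref{lem:pack} turns it into a packing bound, from which
\eqref{eq:main} follows in a few lines. For overlapping recovery sets, a single
ordering of the qudits replaces the two-stage selection. The bounds themselves
are those of~\cite{SB,MS}; our contribution is the proof, which relies only on
elementary linear algebra.

The ingredients have known origins. The dimension count is that of the quantum
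Hamming bound~\cite{EM,Got}, applied to errors at fixed locations; compare the
treatment of the ordinary Singleton bound in~\cite{YLO}. The calculation in
Lemma~\ref{lem:local} is the necessity argument of Knill and
Laflamme~\cite{KL} with one extra operator inserted. Its conclusion is an
operator form of the decoupling of locally correctable
regions~\cite{FHKK,MS}, and a similar factorization is derived from the local
KL conditions in~\cite[proof of Thm.~2]{SB}. Handling overlaps through the new
coordinates of each successive recovery set is
standard~\cite{GHSY,PKLK,GG,MS}.

\section{Preliminaries}\label{sec:prelim}

Fix integers $q\ge2$, $r\ge1$ and $\delta\ge2$, and put $N:=r+\delta-1$ and
$[n]:=\{1,\dots,n\}$. Throughout, $\cQ\subseteq(\mathbb C^q)^{\otimes n}$ is a
subspace of dimension $K\ge1$ with orthogonal projector $P$. An operator is
\emph{supported on} $S\subseteq[n]$ if it has the form $A\otimes\Id_{S^c}$. A
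channel is supported on $S$ if its Kraus operators are.

\begin{definition}[$(r,\delta)$-qLRC]\label{def:qlrc}
A set $J\subseteq[n]$ with $|J|\le N$ is a \emph{recovery set} if, for each
$I\subseteq J$ with $|I|\le\delta-1$, some channel $\mathcal R$ supported on
$J$ satisfies $\mathcal R(\mathcal N(\rho))=\rho$ for all code states $\rho$
and all channels $\mathcal N$ supported on $I$. The code is an
\emph{$(r,\delta)$-qLRC} if $[n]$ is covered by recovery sets
$J_1,\dots,J_s$, called blocks. It is \emph{disjoint} if the blocks partition
$[n]$.
\end{definition}

\subsection{Pauli errors and distance}

Let $X\ket j=\ket{j+1\bmod q}$ and $Z\ket j=e^{2\pi\mathrm ij/q}\ket j$. The
$n$-fold tensor products of the operators $X^aZ^b$, $0\le a,b<q$, form an
operator basis $\cE$ consisting of unitaries. For $E\in\cE$, the positions of
the nonidentity factors form the set $\supp(E)$, whose size is $\wt(E)$. Let
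$\cE_S$ consist of the $q^{2|S|}$ elements of $\cE$ supported on $S$. Since $X$
and $Z$ commute up to a phase, for distinct $E_1,E_2\in\cE_S$ the product
$E_1^\dagger E_2$ is a phase times a nonidentity element of $\cE_S$.

An error $E$ is \emph{detectable} if $PEP$ is a multiple of $P$, in which case
the multiple is $\Tr(EP)/K$. For $K\ge2$, the \emph{distance} $d\in[n]$ is the
least weight of an undetectable $E\in\cE$. For $K=1$ all errors are
detectable, and $d$ may be any element of $[n]$ for which \eqref{eq:pure}
below holds.

\subsection{Purity}

\begin{definition}[Pure qLRC]\label{def:pure}
An $(r,\delta)$-qLRC of distance $d$ is \emph{pure} if, for $E\in\cE$,
\begin{equation}
\Tr(EP)=0\quad\text{whenever } 0<\wt(E)<\max\{d,\delta\}.
\label{eq:pure}
\end{equation}
\end{definition}

Any orthogonal one-qudit operator basis containing $\Id$ gives the same
condition, because its other elements span the traceless operators.

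Every code that is pure in the sense of~\cite[Def.~4]{SB} satisfies
\eqref{eq:pure}. That definition concerns the errors with prescribed weights
$(i_1,\dots,i_s)\ne\mathbf 0$ in the disjoint blocks. It requires the sum of
$|\Tr(EP)|^2$ over these errors to vanish whenever
$\sum_{\ell:\,i_\ell\ge\delta}i_\ell\le d-1$, and this inequality holds when
the total weight is below $d$ or below $\delta$. The usual notion of purity is
treated in the remark after Lemma~\ref{lem:local}.

\section{A Local Recovery Identity for qLRCs}

The following lemma is the only place where recovery channels enter. It does
not assume purity.

\begin{lemma}[Local identity]\label{lem:local}
Let $J$ be a recovery set, and let $F\in\cE_J$ have $\wt(F)\le\delta-1$. For
every operator $G$ supported on $J^c$,
\begin{equation}
PGFP=\frac{\Tr(FP)}{K}\,PGP. \label{eq:local}
\end{equation}
\end{lemma}

\begin{proof}
Let $\{M_a\}$ be Kraus operators of the recovery channel for $I=\supp(F)$. For
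every unit vector $\ket\psi\in\cQ$,
\[
\sum_a M_aF\ket\psi\bra\psi F^\dagger M_a^\dagger=\ket\psi\bra\psi .
\]
The summands are positive semidefinite, so each $M_aF\ket\psi$ is a multiple
of $\ket\psi$. A linear map for which every nonzero vector of $\cQ$ is an
eigenvector is a scalar on $\cQ$. Hence $M_aFP=\lambda_aP$ for some
$\lambda_a\in\mathbb C$. The same channel undoes the identity error, so
likewise $M_aP=\mu_aP$. Since $\sum_aM_a^\dagger M_a=\Id$ and $G$ commutes
with each $M_a$,
\[
PGFP=\sum_a(M_aP)^\dagger G\,(M_aFP)
=\Big(\sum_a\bar\mu_a\lambda_a\Big)PGP .
\]
The scalar does not depend on $G$. Setting $G=\Id$ and taking traces shows
that it equals $\Tr(FP)/K$.
\end{proof}

\begin{remark}
For $K\ge2$, condition \eqref{eq:pure} is the usual purity condition used
in~\cite{MS}, namely $PEP=0$ for $0<\wt(E)<d$. To see this, it suffices to
check that $d\ge\delta$. Otherwise, take an undetectable $E$ of weight
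$d\le\delta-1$ and a recovery set $J$ meeting its support. Write $E=GF$ with
$F\in\cE_J$ and $G\in\cE_{J^c}$. Then $\wt(G)<d$, so $G$ is detectable. By
\eqref{eq:local} so is $E$, a contradiction.
\end{remark}

\section{Singleton-like Bound for Pure Disjoint qLRCs}

Call $S\subseteq[n]$ \emph{admissible} if every $T\subseteq S$ with
$|T|\ge d$ satisfies $1\le|T\cap J|\le\delta-1$ for some recovery set $J$.

\begin{lemma}[Packing]\label{lem:pack}
If $\cQ$ is a pure $(r,\delta)$-qLRC and $S$ is admissible, then
$K\le q^{\,n-2|S|}$.
\end{lemma}

\begin{proof}
We claim that $PEP=0$ for every nonidentity $E\in\cE_S$. If $\wt(E)<d$, this
follows from detectability and \eqref{eq:pure}. Otherwise, admissibility gives
a recovery set $J$ such that $E=GF$ with $G\in\cE_{J^c}$, $F\in\cE_J$ and
$1\le\wt(F)\le\delta-1$. Then $\Tr(FP)=0$ by \eqref{eq:pure}, so $PEP=0$ by
\eqref{eq:local}.

Thus $PE_1^\dagger E_2P=0$ for distinct $E_1,E_2\in\cE_S$. The $q^{2|S|}$
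subspaces $E\cQ$, $E\in\cE_S$, are therefore mutually orthogonal. Each has
dimension $K$, so $q^{2|S|}K\le q^n$.
\end{proof}

We apply the lemma to the erasure set chosen in~\cite{SB}.

\begin{theorem}[Singleton-like bound~\cite{SB}]\label{thm:disjoint}
Let $\cQ$ be a pure disjoint $(r,\delta)$-qLRC of length $n$ and distance $d$
whose blocks have size $N$. Then \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
Put $f=\lfloor(n-d+1)/N\rfloor$, so that $n-fN\ge d-1$. Let $S$ consist of
$\delta-1$ qudits from each of $J_1,\dots,J_f$ and $d-1$ qudits outside these
blocks. A subset of $S$ with at least $d$ elements meets one of
$J_1,\dots,J_f$, and it does so in at most $\delta-1$ qudits. Hence $S$ is
admissible, and Lemma~\ref{lem:pack} applies with $|S|=d-1+f(\delta-1)$.
\end{proof}

Equal block size is the standing convention of~\cite{SB}, where it is remarked
that the results extend to unequal sizes. The next section covers that case
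too.

\section{Refined Bound for Arbitrary Recovery Sets}

We now allow blocks of any size up to $N$, with any overlaps. Only the choice
of $S$ changes.

\begin{theorem}[Refined Singleton-like bound~\cite{MS}]\label{thm:general}
Let $\cQ$ be a pure $(r,\delta)$-qLRC of length $n$ and distance $d$. Write
$n-d+1=fN+v$ with integers $f\ge0$ and $0\le v<N$. Then $K\le q^{\,n-2m}$,
where
\[
m=d-1+f(\delta-1)+\max\{0,v-r\}.
\]
In particular, \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
The sets $D_\ell=J_\ell\setminus(J_1\cup\dots\cup J_{\ell-1})$ are disjoint
and cover $[n]$. List the qudits of $D_1$, then those of $D_2$, and so on.
\emph{Mark} the last $\delta-1$ qudits of each $D_\ell$, or all of $D_\ell$ if
it has fewer. Let $S$ consist of the marked qudits and the last $d-1$ qudits
of the list.

Let $T\subseteq S$ have $|T|\ge d$. Its first element $x$ is not among the
last $d-1$ qudits, so $x$ is marked. Say $x\in D_\ell$. No qudit of $J_\ell$
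is listed after $D_\ell$, so $T\cap J_\ell$ consists of $x$ and possibly some
later qudits of $D_\ell$. These are all marked, and hence
$1\le|T\cap J_\ell|\le\delta-1$. Thus $S$ is admissible.

Any run of at most $N$ consecutive qudits contains at most $r$ unmarked ones.
This is clear if its unmarked qudits lie in a single $D_\ell$, since
$|D_\ell|\le N$. If two of them lie in different sets, then the $\delta-1$
marked qudits of the earlier set lie between them, which again leaves room for
at most $r$. Now cut the first $n-d+1$ qudits into $f$ runs of length $N$ and
one of length $v$. Together they contain at least
$f(\delta-1)+\max\{0,v-r\}$ marked qudits. So $|S|\ge m$, and
Lemma~\ref{lem:pack} completes the proof.
\end{proof}

The explicit LP bound~\cite[Thm.~6]{SB} is the case $N\mid n$, as observed
in~\cite{MS}.

\begin{corollary}\label{cor:lp}
Let $\cQ$ be a pure $(r,\delta)$-qLRC with $n=hN$ and $d=tN+\partial$, where
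$h,t,\partial$ are integers and $1\le\partial\le N$. Then
\[
K\le q^{\,r(h-2t)-h(\delta-1)-2\max\{0,\partial-\delta\}}.
\]
\end{corollary}

\begin{proof}
If $\partial=1$, then $f=h-t$ and $v=0$. If $\partial\ge2$, then $f=h-t-1$ and
$v-r=\delta-\partial$. In both cases
$m=tr+h(\delta-1)+\max\{0,\partial-\delta\}$. Substitute this and
$n=hr+h(\delta-1)$ into Theorem~\ref{thm:general}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:general} also gives the bound in the form of~\cite{GHMM};
see~\cite[Cor.~20]{MS}. Put $k=\log_qK$ and $\kappa=(n+k)/2$. The theorem says
that $\kappa\le n-m=fr+\min\{v,r\}$. Hence $\lceil\kappa/r\rceil-1\le f$, and
$\kappa+(\lceil\kappa/r\rceil-1)(\delta-1)\le fN+v=n-d+1$. Every pure
$(r,\delta)$-qLRC therefore satisfies
\[
2d\le n-k-2\Big(\Big\lceil\frac{n+k}{2r}\Big\rceil-1\Big)(\delta-1)+2 .
\]
\end{remark}

\section{Conclusion}

In a pure $(r,\delta)$-qLRC, a Pauli error that acts on between $1$ and
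$\delta-1$ qudits of a recovery set moves the code to an orthogonal subspace,
whatever it does elsewhere. This fact and a dimension count prove the
Singleton-like bound and the explicit LP bound of~\cite{SB}, together with
their extension to overlapping recovery sets in~\cite{MS}. The general LP
inequality for arbitrary auxiliary polynomials~\cite[Thm.~5]{SB} is a separate
statement, which we neither use nor reprove.

\begin{thebibliography}{99}

\bibitem{GG}
L.~Golowich and V.~Guruswami, ``Quantum locally recoverable codes,''
arXiv:2311.08653, 2023.

\bibitem{GHMM}
C.~Galindo, F.~Hernando, H.~Mart\'in-Cruz, and R.~Matsumoto, ``Quantum
$(r,\delta)$-locally recoverable codes,'' arXiv:2412.16590, 2024.

\bibitem{impure}
C.~Galindo, F.~Hernando, H.~Mart\'in-Cruz, and R.~Matsumoto, ``Impure codes
exceeding the pure bounds for quantum local recovery,'' arXiv:2604.03569, 2026.

\bibitem{GKT}
V.~Guruswami, R.~Kshirsagar, and P.~Trivedi, ``Quantum hierarchical locally
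recoverable codes,'' arXiv:2606.06736, 2026.

\bibitem{MS}
S.~Ma and F.~Shi, ``$(r,\delta)$-quantum locally recoverable codes: Bounds,
constructions, and structure at minimal locality,'' arXiv:2610.40273, 2026.

\bibitem{SB}
E.~Stylianou and H.~Boche, ``Bounds for pure disjoint $(r,\delta)$-quantum
locally recoverable codes,'' arXiv:2608.10922, 2026.

\bibitem{Rains}
E.~M. Rains, ``Quantum weight enumerators,'' \emph{IEEE Trans. Inf. Theory},
vol.~44, no.~4, pp.~1388--1394, 1998.

\bibitem{EM}
A.~Ekert and C.~Macchiavello, ``Quantum error correction for communication,''
\emph{Phys. Rev. Lett.}, vol.~77, pp.~2585--2588, 1996.

\bibitem{Got}
D.~Gottesman, ``Class of quantum error-correcting codes saturating the quantum
Hamming bound,'' \emph{Phys. Rev. A}, vol.~54, pp.~1862--1868, 1996.

\bibitem{YLO}
S.~Yu, C.~H. Lai, and C.~H. Oh, ``Strengthened quantum Hamming bound,''
arXiv:1005.4758, 2010.

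\bibitem{KL}
E.~Knill and R.~Laflamme, ``Theory of quantum error-correcting codes,''
\emph{Phys. Rev. A}, vol.~55, pp.~900--911, 1997.

\bibitem{FHKK}
S.~T. Flammia, J.~Haah, M.~J. Kastoryano, and I.~H. Kim, ``Limits on the
storage of quantum information in a volume of space,'' arXiv:1610.06169, 2016.

\bibitem{GHSY}
P.~Gopalan, C.~Huang, H.~Simitci, and S.~Yekhanin, ``On the locality of
codeword symbols,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~11,
pp.~6925--6934, 2012.

\bibitem{PKLK}
N.~Prakash, G.~M. Kamath, V.~Lalitha, and P.~V. Kumar, ``Optimal linear codes
with a local-error-correction property,'' in \emph{Proc. IEEE Int. Symp. Inf.
Theory}, 2012, pp.~2776--2780.

\end{thebibliography}

\end{document}
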